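\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,enumitem,tikz}

\newcommand{\St}{\tilde{\Sigma}}
\newcommand{\given}{\,|\,}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The Critical Level of Random Measurement Error\\ in Strongly Faithful Gaussian Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint-based causal discovery can be corrected for measurement error when an upper bound on the error variances is available. We determine how much error any such correction can tolerate in linear-Gaussian models that are $\lambda$-strong faithful. The noise level is the largest share of variance that the bound allows the errors to contribute to a linear combination of the measurements. For equal error variances and $\lambda<1/2$, the critical level is exactly $2\lambda/(1+\lambda)$. For unequal variances it is $(1+o(1))\lambda$ as $\lambda\to0$. Explicit tests attain these levels for any number of variables, also with latent confounders. Above them, one distribution can have explanations with opposite causal arrows. For unequal variances the same level is a computational threshold. Given $\eta>0$ and small enough $\lambda$, DAGs of degree at most $64$ that are strong faithful for conditioning sets up to that size can be learned in polynomial time at level $(1-\eta)\lambda$. At level $(1+\eta)\lambda$ this is impossible unless $\mathrm{NP}=\mathrm{RP}$, even on instances where logarithmically many samples determine the Markov equivalence class.
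\end{abstract}

\section{INTRODUCTION}

Causal discovery algorithms draw their conclusions from conditional independences, and measurement error destroys conditional independences. Since no instrument is exact, it matters how large the error may be before these conclusions are lost. In this article we answer that question for strong faithful linear-Gaussian models.

Suppose that the dose $X_1$ of a drug affects the activity $X_2$ of a kinase, which in turn affects a substrate $X_3$. If the kinase is measured with error, then dose and substrate stay slightly correlated after conditioning on the measurement. A researcher who sees a partial correlation of $0.1$ has two explanations. It may be an artefact of the instrument, in which case the kinase acts on the substrate. Or it may be real, in which case the substrate could just as well act on the kinase. To decide, the researcher needs an upper bound for the error and a lower bound $\lambda$ for real dependences. The latter is the strong faithfulness assumption.

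\citet{Blom2018} proposed a correction with these two ingredients. They derive an upper bound for the error variance from tetrad constraints, propagate it to the partial correlations, and let a test answer `unknown' when the resulting range is inconclusive. They apply this to Local Causal Discovery (LCD) \citep{Cooper1997} and leave other algorithms aside. Their work raises three questions. How small must the bound be for every test to be decided? Could a different correction tolerate more? And when separate tests are inconclusive, can an efficient algorithm recover the graph by using that all tests share the same error variances?

Earlier results do not settle these questions. \citet{Saeed2020} assume that the error mechanism is known, while \citet{Zhang2017} and \citet{Yang2022} obtain identifiability from structural restrictions or non-Gaussianity. Bounds on the error have long been used to bound regression coefficients \citep{Klepper1984,Bekker1987}. The perturbation bounds for partial correlations of \citet{Harris2013} deteriorate with the size of the conditioning set. Closest to our positive results is \citet{Sajadi2026}, who bounds spurious residual covariances by a directional signal-to-noise ratio, which is a version of our noise level for the conditioning variables. That work proves consistency of a modified PC algorithm when the real dependences exceed the bound, and shows by example that a bound alone does not identify a conditional independence. We are not aware of earlier work that locates the threshold for recovering the graph. On the computational side, structure learning is NP-hard for distributions that need not be faithful to a DAG \citep{Chickering2004}. For faithful models of bounded degree, polynomially many tests suffice \citep{Spirtes2000}, even with latent confounders \citep{Claassen2013}.

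In this work we express the answers in terms of a noise level $\delta$ that can be computed from the bound and the measured covariance matrix. Section \ref{sec:prop} gives a simple test that decides every conditional independence correctly when $\delta<1-\sqrt{(1-\lambda)/(1+\lambda)}\approx\lambda$. Section \ref{sec:equal} shows that equal error variances raise the tolerance to $2\lambda/(1+\lambda)$, and that this is optimal for every $\lambda<1/2$. Section \ref{sec:unequal} contains our main result. For unequal variances and small $\lambda$, as soon as $\delta$ may exceed $\lambda$ by a fixed factor, the bounded-degree causal explanations of a single distribution can encode the solutions of an arbitrary Boolean circuit. Each bit is the direction of an arrow. Hence the simple test is asymptotically optimal, and immediately beyond its range sparse causal discovery becomes intractable.

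\section{PRELIMINARIES}

Let $X_1,\ldots,X_p$ be centered and jointly Gaussian with positive definite covariance matrix $\Sigma$. We observe $\tilde X_i=X_i+M_i$, where the errors $M_i\sim\mathcal N(0,m_i)$ are independent of each other and of the $X_j$. The measurements have covariance matrix
\[
\St=\Sigma+\diag(m).
\]
The variances $m_i$ are unknown, but we are given a vector $u$ with $0\le m_i\le u_i$ for all $i$.

A \emph{triple} $(i,j,C)$ consists of two distinct indices and a set $C$ of further indices. Its \emph{order} is $|C|$. For a positive definite matrix $A$ we write $\rho_{ij|C}(A)$ for the partial correlation and $z_{ij|C}(A)=\artanh\rho_{ij|C}(A)$ for its Fisher transform. The principal submatrix on a set $J$ is $A_J$, and $A\preceq A'$ means that $A'-A$ is positive semidefinite. Throughout, $0<\lambda<1$ and $\zeta=\artanh\lambda$.

\begin{assumption}[Strong faithfulness up to order $k$]\label{ass:sf}
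The error-free variables are Markov to a directed acyclic graph (DAG) $\mathcal G$, which may contain additional latent variables. For every triple of order at most $k$ with $|\rho_{ij|C}(\Sigma)|<\lambda$, the set $C$ d-separates $i$ from $j$ in $\mathcal G$.
\end{assumption}

For $k\ge p-2$ this is the usual $\lambda$-strong faithfulness assumption. For sparse graphs it is customary to impose it only up to the maximal degree \citep{Kalisch2007}; see \citet{Uhler2013} for a discussion of its strength. If $\mathcal G$ has no latent variables and degree at most $d$, then the PC algorithm finds its Markov equivalence class from $O(p^{d+2})$ correct tests of order at most $d$ \citep{Spirtes2000,Harris2013}.

\paragraph{Noise level}
We define
\[
\delta=\delta(\St,u)=\max_{w\neq0}\frac{w^T\diag(u)\,w}{w^T\St w},
\]
and we let $\delta_k\le\delta$ be the same maximum over vectors with at most $k+2$ non-zero entries. These numbers do not depend on the units of measurement. If all bounds are equal, then $\delta$ is the bound divided by the smallest eigenvalue of $\St$.

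\paragraph{Explanations}
Fix $\lambda$ and a degree bound $d$. An \emph{explanation} of $(\St,u)$ consists of a DAG $\mathcal G$ on $\{1,\ldots,p\}$ of degree at most $d$ and variances $0\le m_i\le u_i$, such that $\St-\diag(m)$ is positive definite and satisfies Assumption \ref{ass:sf} for $\mathcal G$ with $k=d$. All explanations give the same distribution of the measurements. Explanations have no latent confounders, so our negative results do not rely on them.

The \emph{critical level} $\delta^*(\lambda)$ is the supremum of all $\bar\delta$ with the following property: for all $p$ and $d$, whenever $\delta(\St,u)\le\bar\delta$, all explanations of $(\St,u)$ have Markov equivalent graphs. We define $\delta^*_{=}(\lambda)$ in the same way for a common bound $u$ and explanations with $m_1=\cdots=m_p$.

\section{ERROR PROPAGATION}\label{sec:prop}

In this section we propagate the upper bound to partial correlations of any order, in closed form. For an empty conditioning set, Lemma \ref{lem:wielandt} is the generalized Wielandt inequality \citep{Bauer1960,Lin2012}, written on Fisher's scale. We include a proof for completeness.

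\begin{lemma}\label{lem:wielandt}
Let $A$ and $A'$ be positive definite matrices indexed by $\{i,j\}\cup C$. If $A\preceq A'\preceq\kappa A$, then $|z_{ij|C}(A)-z_{ij|C}(A')|\le\frac12\log\kappa$.
\end{lemma}
\begin{proof}
Let $P$ and $P'$ be the $2\times2$ conditional covariance matrices given $C$. Since $v^TPv=\min_w (v,w)^TA(v,w)$, we have $P\preceq P'\preceq\kappa P$. Put $H=P'-P$ and $P_t=P+tH$, and let $\rho(t)$ be the correlation of $P_t$. Fix $t\in[0,1]$ and rescale the two coordinates so that $P_t$ has unit diagonal. With $v_\pm=(1,\pm1)$,
\[
\frac{d}{dt}\artanh\rho(t)=\frac{H_{12}-\rho(t)(H_{11}+H_{22})/2}{1-\rho(t)^2}
=\frac12\left(\frac{v_+^THv_+}{v_+^TP_tv_+}-\frac{v_-^THv_-}{v_-^TP_tv_-}\right).
\]
Because $0\preceq H\preceq(\kappa-1)P$, both quotients lie between $0$ and $(\kappa-1)/(1+t(\kappa-1))$. The integral of this bound over $[0,1]$ is $\log\kappa$.
\end{proof}

\begin{theorem}\label{thm:test}
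Suppose that Assumption \ref{ass:sf} holds and $\delta_k<1$. Put $\tau=-\frac12\log(1-\delta_k)$.
\begin{enumerate}[label=(\roman*)]
\item For every triple of order at most $k$, $\;|z_{ij|C}(\St)-z_{ij|C}(\Sigma)|\le\tau$.
\item If $\delta_k<1-\sqrt{(1-\lambda)/(1+\lambda)}$, then for every such triple
\begin{equation}\label{eq:test}
C\text{ d-separates }i\text{ from }j\iff|z_{ij|C}(\St)|<\zeta/2 .
\end{equation}
\item In case (ii), put $\Delta=\min(1,\zeta/2-\tau)$. With probability at least $1-\alpha$, all equivalences \eqref{eq:test} remain true for the empirical second moments of $n\ge72\Delta^{-2}\log(2p^{k+2}/\alpha)$ independent samples.
\end{enumerate}
\end{theorem}
\begin{proof}
For $J=\{i,j\}\cup C$ we have $(1-\delta_k)\St_J\preceq\Sigma_J\preceq\St_J$, so (i) follows from Lemma \ref{lem:wielandt}. Hence $|z_{ij|C}(\St)|\le\tau$ for a d-separated triple and $|z_{ij|C}(\St)|\ge\zeta-\tau$ for a d-connected one. The condition in (ii) says that $\tau<\zeta/2$.

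For (iii), the singular values of an $n\times|J|$ standard Gaussian matrix lie within $\sqrt{|J|}+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ \citep{Davidson2001}. Take $t^2=2\log(2p^{k+2}/\alpha)\ge k+2$ and $r=2t/\sqrt n\le\Delta/3$. By a union bound, with probability at least $1-\alpha$ the empirical matrix $\hat\Sigma$ satisfies $(1-r)^2\St_J\preceq\hat\Sigma_J\preceq(1+r)^2\St_J$ for all $|J|\le k+2$. By Lemma \ref{lem:wielandt}, each Fisher transform then moves by at most $\log\frac{1+r}{1-r}<3r\le\Delta$.
\end{proof}

Under the condition in (ii), every constraint-based algorithm that uses tests of order at most $k$ behaves as if it had a d-separation oracle. This includes algorithms that allow latent confounders.

\begin{remark}
For any $\delta_k<1$, part (i) gives a sound test with three outcomes. It answers `dependent' if $|z_{ij|C}(\St)|>\tau$, `independent' if $|z_{ij|C}(\St)|<\zeta-\tau$, and `unknown' otherwise. The proof also covers correlated errors, provided that their covariance matrix is $\preceq\diag(u)$.
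\end{remark}

\section{EQUAL ERROR VARIANCES}\label{sec:equal}

When all variables are measured with one device, \citet{Blom2018} assume that the error variances are equal. In this section we find the exact critical level under that assumption. The optimal correction subtracts roughly half of the upper bound from the diagonal.

\begin{theorem}\label{thm:equal}
Let $u$ be a common bound for equal error variances.
\begin{enumerate}[label=(\roman*)]
\item Suppose that Assumption \ref{ass:sf} holds and $\delta_k<2\lambda/(1+\lambda)$. For a triple of order at most $k$, let $J=\{i,j\}\cup C$, let $\mu$ be the smallest eigenvalue of $\St_J$, and put $t=\mu-\sqrt{\mu(\mu-u)}$. Then $C$ d-separates $i$ from $j$ if and only if $|z_{ij|C}(\St_J-tI)|<\zeta/2$.
\item Let $\lambda<1/2$, $d\geq 2$ and $\bar\delta>2\lambda/(1+\lambda)$. There is a pair $(\St,u)$ on three variables with $\delta\le\bar\delta$ that has two explanations with equal error variances. One has the graph $X_1\to X_2\to X_3$. The other has the edges $X_1\to X_2$, $X_1\to X_3$ and $X_3\to X_2$.
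\end{enumerate}
In particular, $\delta^*_=(\lambda)=2\lambda/(1+\lambda)$ for all $\lambda<1/2$.
\end{theorem}
\begin{proof}
(i) Let $m\in[0,u]$ be the error variance. The matrices $\Sigma_J=\St_J-mI$ and $\St_J-tI$ have common eigenvectors. The ratios of their eigenvalues are $(\nu-m)/(\nu-t)$ with $\nu\ge\mu$, and all of these lie between $1$ and
\[
\frac{\mu-m}{\mu-t}\in\left[(1-u/\mu)^{1/2},\,(1-u/\mu)^{-1/2}\right].
\]
As $u/\mu\le\delta_k$, Lemma \ref{lem:wielandt} applies to the two matrices, in one order or the other, with $\kappa=(1-\delta_k)^{-1/2}$. Their Fisher transforms differ by at most $-\frac14\log(1-\delta_k)<\frac14\log\frac{1+\lambda}{1-\lambda}=\zeta/2$.

(ii) Choose $\lambda'\in(\lambda,1/2)$ with $2\lambda'/(1+\lambda')<\bar\delta$, and put $u=\lambda'/(1-\lambda')$. Let $\Sigma$ be the covariance matrix of
\[
X_2\sim\mathcal N(0,V),\qquad X_1=W(X_2+E_1),\qquad X_3=W(X_2+E_3),
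\]
where $E_1,E_3$ are independent standard normal variables, independent of $X_2$. Put $\St=\Sigma+uI$. The first explanation has $m=u$, and $\Sigma$ is Markov to the chain. The second has $m=0$, and $\St$ is Markov to every complete DAG.

Let $W\to\infty$ and then $V\to\infty$. The errors on $X_1$ and $X_3$ become negligible, and all marginal correlations tend to $1$. Moreover $\var(X_2\given X_3)\to1$, $\var(X_2\given\tilde X_2)\to u$ and $\var(X_2\given X_1,X_3)\to1/2$. Therefore
\[
\rho_{12|3}(\Sigma)\to\frac1{\sqrt2},\quad
\rho_{12|3}(\St)\to\sqrt{\frac{1-\lambda'}{2}},\quad
\rho_{13|2}(\St)\to\frac{u}{1+u}=\lambda',\quad
\delta\to\frac{u}{u+1/2}=\frac{2\lambda'}{1+\lambda'}.
\]
The first three limits exceed $\lambda$, and $\rho_{23|1}=\rho_{12|3}$ by symmetry. So for suitable $V$ and $W$ both explanations are strong faithful and $\delta\le\bar\delta$.
\end{proof}

\begin{remark}
The variable $X_1$ is exogenous in both explanations, so it is the conclusion of LCD that is reversed. In this example $u/\var(\tilde X_i)\to0$ for every $i$. A small relative error on each separate variable therefore gives no guarantee at all.
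\end{remark}

Above the critical level the graph may be ambiguous, but with equal variances the ambiguity is easy to compute.

\begin{proposition}\label{prop:list}
Fix $d$. Given rational $\St$, $u$ and $\lambda$ with $\delta<1$, the Markov equivalence classes of all explanations with equal error variances can be listed in polynomial time.
\end{proposition}
\begin{proof}
For a triple of order at most $d$, the conditions $\rho_{ij|C}(\St-mI)=0$ and $\rho_{ij|C}(\St-mI)^2=\lambda^2$ are polynomial equations in $m$ of degree at most $2d+2$. The roots of the non-trivial equations split $[0,u]$ into polynomially many points and intervals, which root isolation finds in polynomial time. On each piece, every $|\rho_{ij|C}|$ stays in one of $\{0\}$, $(0,\lambda)$ and $[\lambda,1)$. Discard the pieces where the second case occurs. On each remaining piece, run PC on the zero pattern and choose a DAG in the resulting class, if there is one. Keep it if it has degree at most $d$ and its d-separations of order at most $d$ equal the zero pattern. Every explanation is found in this way, up to equivalence. Conversely, in a DAG that is kept, each variable is uncorrelated with each of its other predecessors given its parents. For Gaussian variables this implies the Markov property.
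\end{proof}

\section{UNEQUAL ERROR VARIANCES}\label{sec:unequal}

The test \eqref{eq:test} treats each triple separately and ignores that the errors are independent. In this section we show that for small $\lambda$ it nevertheless cannot be improved, and we describe what happens beyond its range.

\subsection{MOTIVATIONAL EXAMPLE}

We first explain the mechanism informally. Let $x$ and $y$ have two common parents, with coefficients proportional to $(1,1)$ for $x$ and to $(1,-1)$ for $y$. Error on the first parent raises the measured partial correlation of $x$ and $y$, and error on the second lowers it. The two errors act in orthogonal directions, so allowing both gives the same noise level as allowing one. Let $s_+,s_-\in[0,1]$ be the fractions of the two bounds that are actually used. For suitable parameters, the error-free partial correlation is approximately
\[
\tfrac12\,\delta\,(1-s_++s_-).
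\]
Strong faithfulness forbids values between $0$ and $\lambda$. If $\delta$ is slightly above $\lambda$, then $(s_+,s_-)$ must be close to $(1,0)$, where the edge between $x$ and $y$ is absent, or close to $(0,1)$, where it is present. The unknown variances thus store one bit.

Figure \ref{fig:block} shows how two such pairs turn the bit into the direction of an arrow. That weak edges can flip the orientation of strong ones was already used by \citet{Kelly2010}. Here the flip leaves the observed distribution exactly the same. Finally, other conditional independences impose linear equations on the error variances, and we use these to tie the bits together.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,semithick,every node/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node (a) at (0,1.6) {$x_v$}; \node (b) at (0,0) {$y_v$};
\node (c) at (2.2,1.6) {$x_{\bar v}$}; \node (d) at (2.2,0) {$y_{\bar v}$};
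\path (a) edge (c) (a) edge (d) (b) edge (c) (b) edge (d) (c) edge[dashed] (d);
\node (e) at (5.5,1.6) {$x_v$}; \node (f) at (5.5,0) {$y_v$};
\node (g) at (7.7,1.6) {$x_{\bar v}$}; \node (h) at (7.7,0) {$y_{\bar v}$};
\path (g) edge (e) (g) edge (f) (h) edge (e) (h) edge (f) (e) edge[dashed] (f);
\end{tikzpicture}
\caption{Two explanations of the same measurements, representing $v$ true (left) and $v$ false (right). The dashed edge has a partial correlation close to $\lambda$. Common parents of the four variables are not drawn.}
\label{fig:block}
\end{figure}

\subsection{MAIN RESULT}

By a \emph{formula} we mean a set of Boolean variables and a collection of clauses. Each clause contains one, two or three literals of distinct variables, and each variable occurs in at most three clauses. A \emph{solution} is an assignment that makes exactly one literal in every clause true. This is a bounded-occurrence version of the one-in-three problem of \citet{Schaefer1978}.

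\begin{theorem}\label{thm:main}
Fix $\eta>0$ and $d\ge64$. There are $\lambda_0,c_0>0$ such that the following holds for every $\lambda<\lambda_0$. To each formula $\varphi$ one can assign a covariance matrix $\St$, a bound $u$ that is the same for all variables, and two vertices $x_v,x_{\bar v}$ for each Boolean variable $v$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\delta(\St,u)\le(1+\eta)\lambda$, and the entries of $\St$ are bounded independently of $\varphi$. For rational $\lambda$, the pair $(\St,u)$ is rational and computable in polynomial time.
\item Every solution $a$ of $\varphi$ gives an explanation of $(\St,u)$, with graph $\mathcal G_a$. All DAGs that are Markov equivalent to $\mathcal G_a$ contain $x_v\to x_{\bar v}$ if $v$ is true under $a$, and $x_{\bar v}\to x_v$ if it is false. The error-free partial correlations of order at most $d$ between these two vertices are at least $c_0$ in absolute value.
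\item If $\St'$ differs from $\St$ by at most $\lambda^2$ in every entry, then the graph of every explanation of $(\St',u)$ is Markov equivalent to $\mathcal G_a$ for some solution $a$ of $\varphi$.
\end{enumerate}
In particular, the Markov equivalence classes that explain $(\St,u)$ correspond bijectively to the solutions of $\varphi$.
\end{theorem}
\begin{proof}
The construction uses one copy of Figure \ref{fig:block} for each Boolean variable and one conditional independence for each clause. The full proof is given in the supplement.
\end{proof}

\begin{corollary}\label{cor:level}
We have $\delta^*(\lambda)/\lambda\to1$ as $\lambda\to0$. Moreover, for every $\eta>0$ and all small enough $\lambda$, there is a pair $(\St,u)$ on $21$ variables with $\delta\le(1+\eta)\lambda$ that has two explanations, strong faithful for all conditioning sets, whose equivalence classes orient an edge in opposite directions. The strength of this edge stays bounded away from zero as $\lambda\to0$.
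\end{corollary}
\begin{proof}
Theorem \ref{thm:test} gives $\delta^*(\lambda)\ge1-\sqrt{(1-\lambda)/(1+\lambda)}=\lambda-O(\lambda^2)$. For the rest, apply Theorem \ref{thm:main} to the formula with one variable and no clauses. The construction then has $21$ vertices, so all triples have order at most $d$.
\end{proof}

\subsection{COMPUTATIONAL HARDNESS}

One might hope that above the critical level an algorithm could at least solve the instances that have a unique answer. We call $(\St,u)$ \emph{stably identified} if it has an explanation, and all explanations of all matrices within entrywise distance $\lambda^2$ of $\St$ have Markov equivalent graphs. An edge is \emph{compelled} if it has the same direction throughout the equivalence class.

\begin{corollary}\label{cor:hard}
Fix $\eta>0$, $d\ge64$ and a rational $\lambda<\lambda_0$. Consider rational inputs $(\St,u)$ with $\delta\le(1+\eta)\lambda$.
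\begin{enumerate}[label=(\roman*)]
\item It is NP-hard to decide whether an explanation exists.
\item It is coNP-hard to decide whether a given arrow occurs in every explanation, even if one is known to exist.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds the direction of a given compelled edge with probability at least $2/3$ on all stably identified inputs. This remains true on a family of inputs for which $O(\log(p/\alpha))$ samples determine the equivalence class with probability at least $1-\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
We first turn a Boolean circuit, built from AND gates and negations, into a formula whose solutions correspond bijectively to the accepted inputs. The clause $\{v,\bar v'\}$ forces $v'=v$, so a chain of such clauses provides a fresh copy of a wire for each of its uses. A gate $v=\ell_1\wedge\ell_2$ is expressed by
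\[
\{v,f_1,\bar\ell_1\},\qquad\{v,f_2,\bar\ell_2\},\qquad\{f_1,f_2,f_3\},
\]
where $f_1,f_2,f_3$ are new variables. For each value of $(\ell_1,\ell_2)$ these clauses have exactly one solution, and it has $v=\ell_1\wedge\ell_2$. A one-literal clause makes the output true. Every variable occurs at most three times.

Now (i) follows from Theorem \ref{thm:main}. For (ii), let $\psi$ be a circuit and $v$ a new input. The circuit $v\vee\psi$ is satisfiable, and $x_v\to x_{\bar v}$ occurs in every explanation if and only if $\psi$ is unsatisfiable.

For (iii), a circuit with exactly one accepted input gives a stably identified pair $(\St,u)$. Run the supposed algorithm on each edge $\{x_v,x_{\bar v}\}$, with a time limit and with repetition and majority vote. This recovers the accepted input with high probability, and the result can be checked. We could then distinguish circuits with one accepted input from circuits with none in randomized polynomial time, without false positives. By \citet{Valiant1986}, this implies $\mathrm{NP}=\mathrm{RP}$.

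On these inputs the entries of $\St$ are bounded. With $O(\log(p/\alpha))$ samples, the empirical covariance matrix is therefore entrywise within $\lambda^2/2$ of $\St$ with probability at least $1-\alpha$. Choose any matrix within $\lambda^2/2$ of the empirical one that has an explanation. On this event such a matrix exists, and by Theorem \ref{thm:main}(iii) its explanation lies in the correct class.
\end{proof}

\begin{remark}
At level $(1-\eta)\lambda$ and for small $\lambda$, the PC algorithm with the test \eqref{eq:test} learns the same class of models in polynomial time. With equal error variances, Proposition \ref{prop:list} solves all three problems at every level below $1$. The hardness is thus caused by unknown differences between the error variances, and it occurs at arbitrarily small noise levels.
\end{remark}

\section{CONCLUSION}

We determined how much random measurement error can be corrected in strong faithful linear-Gaussian models when only an upper bound is known. For $\lambda=0.1$, our tests are correct up to a noise level of $9.5\%$. If the error variances are equal they are correct up to $2/11\approx18\%$, and no method tolerates more. For unequal variances and small $\lambda$, identifiability and polynomial-time learning break down together at a level of about $\lambda$.

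These results have limitations. For unequal variances we found the critical level only to first order in $\lambda$. For a fixed $\lambda<1/2$, Theorems \ref{thm:test} and \ref{thm:equal} determine it within a factor of two. The constant $\lambda_0$ in Theorem \ref{thm:main} is not explicit, we did not minimize the degree $64$, and the hard instances are only shown to be strong faithful up to order $d$. Finally, the negative results concern the worst case, and a particular dataset may tolerate more error.

\begin{thebibliography}{99}\small
\bibitem[Bauer and Householder(1960)]{Bauer1960} F.~L. Bauer and A.~S. Householder. Some inequalities involving the Euclidean condition of a matrix. \emph{Numerische Mathematik}, 2, 1960.
\bibitem[Bekker et~al.(1987)]{Bekker1987} P.~Bekker, A.~Kapteyn, and T.~Wansbeek. Consistent sets of estimates for regressions with correlated or uncorrelated measurement errors in arbitrary subsets of all variables. \emph{Econometrica}, 55, 1987.
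\bibitem[Blom et~al.(2018)]{Blom2018} T.~Blom, A.~Klimovskaia, S.~Magliacane, and J.~M. Mooij. An upper bound for random measurement error in causal discovery. In \emph{UAI}, 2018. arXiv:1810.07973.
\bibitem[Chickering et~al.(2004)]{Chickering2004} D.~M. Chickering, D.~Heckerman, and C.~Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{JMLR}, 5, 2004.
\bibitem[Claassen et~al.(2013)]{Claassen2013} T.~Claassen, J.~M. Mooij, and T.~Heskes. Learning sparse causal models is not NP-hard. In \emph{UAI}, 2013.
\bibitem[Cooper(1997)]{Cooper1997} G.~F. Cooper. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. \emph{Data Mining and Knowledge Discovery}, 1, 1997.
\bibitem[Davidson and Szarek(2001)]{Davidson2001} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
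\bibitem[Harris and Drton(2013)]{Harris2013} N.~Harris and M.~Drton. PC algorithm for nonparanormal graphical models. \emph{JMLR}, 14, 2013.
\bibitem[Kalisch and B\"uhlmann(2007)]{Kalisch2007} M.~Kalisch and P.~B\"uhlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{JMLR}, 8, 2007.
\bibitem[Kelly and Mayo-Wilson(2010)]{Kelly2010} K.~T. Kelly and C.~Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. In \emph{UAI}, 2010.
\bibitem[Klepper and Leamer(1984)]{Klepper1984} S.~Klepper and E.~E. Leamer. Consistent sets of estimates for regressions with errors in all variables. \emph{Econometrica}, 52, 1984.
\bibitem[Lauritzen(1996)]{Lauritzen1996} S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem[Lin and Sinnamon(2012)]{Lin2012} M.~Lin and G.~Sinnamon. The generalized Wielandt inequality in inner product spaces. \emph{Eurasian Mathematical Journal}, 3, 2012.
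\bibitem[Saeed et~al.(2020)]{Saeed2020} B.~Saeed, A.~Belyaeva, Y.~Wang, and C.~Uhler. Anchored causal inference in the presence of measurement error. In \emph{UAI}, 2020.
\bibitem[Sajadi(2026)]{Sajadi2026} M.~Sajadi. Marginal independence and sensitivity-adjusted residual-covariance testing under additive measurement error. arXiv:2611.37736, 2026.
\bibitem[Schaefer(1978)]{Schaefer1978} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{STOC}, 1978.
\bibitem[Spirtes et~al.(2000)]{Spirtes2000} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.
\bibitem[Uhler et~al.(2013)]{Uhler2013} C.~Uhler, G.~Raskutti, P.~B\"uhlmann, and B.~Yu. Geometry of the faithfulness assumption in causal inference. \emph{Annals of Statistics}, 41, 2013.
\bibitem[Valiant and Vazirani(1986)]{Valiant1986} L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47, 1986.
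\bibitem[Verma and Pearl(1990)]{Verma1990} T.~Verma and J.~Pearl. Equivalence and synthesis of causal models. In \emph{UAI}, 1990.
\bibitem[Yang et~al.(2022)]{Yang2022} Y.~Yang, A.~Ghassami, M.~Nafea, N.~Kiyavash, K.~Zhang, and I.~Shpitser. Causal discovery in linear latent variable models subject to measurement error. In \emph{NeurIPS}, 2022.
\bibitem[Zhang et~al.(2017)]{Zhang2017} K.~Zhang, M.~Gong, J.~Ramsey, K.~Batmanghelich, P.~Spirtes, and C.~Glymour. Causal discovery in the presence of measurement error: Identifiability conditions. arXiv:1706.03768, 2017.
\end{thebibliography}

\appendix
\section*{SUPPLEMENT}

\section{Proof of Theorem \ref{thm:main}}

We use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item A set $C$ d-separates $i$ from $j$ if and only if it separates them in the moral graph of the subgraph induced by $\{i,j\}\cup C$ and its ancestors \citep{Lauritzen1996}.
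\item If $i$ and $j$ are d-connected given $C$, then $\rho_{ij|C}\ne0$ in some linear-Gaussian model on the DAG \citep{Spirtes2000}. By rescaling the variables we may take all disturbance variances to be $1$.
\item Two DAGs are Markov equivalent if and only if they have the same adjacencies and the same unshielded colliders \citep{Verma1990}.
\end{enumerate}

\subsection{The graphs}

Add to $\varphi$ the clause $\{v,\bar v\}$ for every variable $v$. The solutions do not change, and each variable now occurs in at most four clauses. Any choice of truth values for the \emph{literals} that makes exactly one literal in each clause true is now a solution.

There are two kinds of vertices, \emph{responses} and \emph{sources}. Each literal $\ell$ has a \emph{literal pair} of responses $\{x_\ell,y_\ell\}$, and each clause $K$ has a \emph{clause pair} $\{x_K,y_K\}$. The responses are partitioned into \emph{blocks}. The block of a variable $v$ is $\{x_v,y_v,x_{\bar v},y_{\bar v}\}$, and each clause pair is a block by itself. A source is a parent of either all or none of the responses in a block $b$. We write $\pa(b)$ for the sources that are parents of $b$.

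Each literal $\ell$ has two \emph{main sources} $\ell^+$ and $\ell^-$. Both are parents of the block of its variable, and $\ell^+$ is also a parent of the block of each clause that contains $\ell$. Two responses in different blocks with a common main source form a \emph{cross pair}. Literal pairs, clause pairs and cross pairs are called \emph{controlled}. Each controlled pair $e$ has its own \emph{tuning source}, which is a parent of the one or two blocks that meet $e$. Note that two responses in different blocks have a common parent only if they form a cross pair.

Let $\mathcal H$ be the DAG with these edges from sources to responses. For a solution $a$, we obtain $\mathcal G_a$ from $\mathcal H$ as in Figure \ref{fig:block}: for each true literal $\ell$, we add the four edges from $\{x_\ell,y_\ell\}$ to $\{x_{\bar\ell},y_{\bar\ell}\}$ and the edge $x_{\bar\ell}\to y_{\bar\ell}$.

A variable block has at most $4+2+4\cdot8=38$ parents. A clause block shares main sources with at most three variable blocks and nine clause blocks, so it has at most $3+1+3\cdot8+9\cdot4=64$ parents. A source has at most $12$ children. Hence $\mathcal G_a$ has degree at most $64$. For one variable and no original clauses there are $6$ responses, $4$ main sources and $11$ tuning sources, which gives the number in Corollary \ref{cor:level}.

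From now on all triples have order at most $d$. A triple $(i,j,C)$ is \emph{internal} if $i$ and $j$ lie in one block $b$ and $C\supseteq\pa(b)$. An internal triple is \emph{weak} if $\{i,j\}$ is a literal or clause pair and $C\cap b=\emptyset$. A triple is \emph{strong} if it is d-connected in $\mathcal H$, or if it is internal and not weak.

\begin{lemma}\label{lem:graph}
Every triple that is d-connected in $\mathcal G_a$ is strong, or is a weak triple of a false literal.
\end{lemma}
\begin{proof}
Put $J=\{i,j\}\cup C$, and consider the moral graphs in (F1) for $\mathcal G_a$ and for $\mathcal H$. A response has children only in its own block. So a response in the first moral graph lies in a block $b$ that meets $J$, and all its neighbours lie in $b\cup\pa(b)$. For such a block, $\pa(b)$ is a clique in both moral graphs. The two graphs contain the same sources and the same edges between sources.

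Suppose that $i$ and $j$ are not in one block. Take a path from $i$ to $j$ that avoids $C$ in the first moral graph, and delete its interior responses. Each deleted run lies in one block $b$. It is flanked by two members of $\pa(b)$, or by a member of $\pa(b)$ and an endpoint in $b$. What remains is therefore a path in the second moral graph, and the triple is strong.

Suppose that $i,j\in b$. If some member of $\pa(b)$ is not in $C$, the triple is d-connected in $\mathcal H$. Otherwise it is internal, and hence strong or weak. In a weak triple of a clause or of a true literal, $i$ and $j$ are the only members of $b$ in the moral graph. They are not adjacent there, and all their neighbours are in $C$. Such a triple is d-separated.
\end{proof}

\subsection{The covariance matrix}

We choose rational constants that do not depend on $\varphi$ or $\lambda$. First choose $\gamma>0$ such that $h=2\gamma^2-1$ satisfies $0<h\le\min(\eta/2,1/50)$. Then choose $\beta\in(0,1/10]$ and $L\ge1$ such that
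\begin{equation}\label{eq:const}
L^{-2}+\big(\sqrt{1+h}+128\beta\big)^2<1+\eta .
\end{equation}
Put $\epsilon=\beta^2/10$. Let $\beta_e=\beta$ for cross pairs and $\beta_e=\epsilon/10$ for literal and clause pairs.

Define a matrix $B^0$ with a row for each response and a column for each source. Its non-zero entries are:
\begin{itemize}
\item in column $\ell^+$, the value $\gamma$ at $x_\ell$ and $y_\ell$, and $\epsilon$ at $x_K$ and $y_K$ for each clause $K\ni\ell$;
\item in column $\ell^-$, the value $\gamma$ at $x_\ell$ and $-\gamma$ at $y_\ell$;
\item in the column of the tuning source of $e$, the value $\beta_e$ at both members of $e$.
\end{itemize}

We perturb $B^0$ to remove accidental independences, in a way that is uniform in $\varphi$. Colour the vertices of $\mathcal H$ greedily so that distinct vertices at distance at most $65(d+2)$ get different colours $\chi(\cdot)$. As the degree is bounded, the number of colours is bounded in terms of $d$. For an array $\xi$ indexed by pairs of colours, put
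\[
B_{xk}=B^0_{xk}+\xi_{\chi(x),\chi(k)}\quad\text{if $k\to x$ in $\mathcal H$},\qquad B_{xk}=0\quad\text{otherwise}.
\]
Let $N$ be the symmetric matrix on the responses with $N_{xy}=1$ if $x$ and $y$ lie in the two different literal pairs of one block, and $N_{xy}=0$ otherwise. Then $\|N\|=2$. Listing the sources first, define for $|\theta|<1/2$
\[
\Sigma^0=\begin{pmatrix}I&LB^T\\ LB&L^2BB^T+I+\theta N\end{pmatrix}.
\]

\begin{lemma}\label{lem:generic}
There are arbitrarily small rational $(\xi,\theta)$, and for each of them a constant $c>0$, such that $|\rho_{ij|C}(\Sigma^0)|\ge c$ for every formula and every strong triple. For fixed $(\xi,\theta)$, the principal submatrices of $\Sigma^0$ of size at most $d+2$ belong to a finite set of positive definite matrices that does not depend on the formula.
\end{lemma}
\begin{proof}
Each row of $B$ has at most $64$ non-zero entries, and there are finitely many colours and finitely many values in $B^0$. So, as matrices of polynomials in $(\xi,\theta)$, these submatrices belong to a finite list. They are positive definite for $|\theta|<1/2$. We claim that for a strong triple, the minor with rows $\{i\}\cup C$ and columns $\{j\}\cup C$ is a non-zero polynomial. This minor vanishes exactly when $\rho_{ij|C}$ does.

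Suppose that the triple is d-connected in $\mathcal H$, and set $\theta=0$. Then $\Sigma^0$ comes from the linear model on $\mathcal H$ with coefficients $LB$ and unit disturbance variances. The subgraph induced by $\{i,j\}\cup C$ and its ancestors has at most $65(d+2)$ vertices. The partial correlation depends only on the coefficients in its component that contains $i$ and $j$. The vertices of this component have distinct colours, so these coefficients take all real values, independently, as $\xi$ varies. The claim follows from (F2).

Suppose that the triple is internal and not weak, so that $b$ is a variable block. Given $\pa(b)$, the block is independent of all other variables and has covariance matrix $(I+\theta N)_b$. Hence $\rho_{ij|C}=\theta+O(\theta^2)$ if $i$ and $j$ lie in different literal pairs. If they form a literal pair, then $C\cap b\ne\emptyset$ and their conditional covariance is $-|C\cap b|\,\theta^2$. This proves the claim.

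Choose $(\xi,\theta)$ outside the zero sets of these finitely many non-zero polynomials. The strong triples then have finitely many partial correlations, none of which is zero.
\end{proof}

We fix $(\xi,\theta)$ and $c$ as in Lemma \ref{lem:generic}, and put $c_0=c/2$. We take $\theta$ so small that \eqref{eq:const} still holds when its second term is divided by $1-2|\theta|$. We take $\xi$ so small that its entries are at most $\beta$ in absolute value and, for all responses $x,y$,
\begin{equation}\label{eq:omega}
\sum_k|B_{xk}B_{yk}-B^0_{xk}B^0_{yk}|\le\omega:=\min(\epsilon^2/1000,\;h/2).
\end{equation}
The sum has at most $64$ non-zero terms, so this choice does not depend on $\varphi$. From now on, constants in $O(\cdot)$ depend only on $\eta$ and $d$. We let $\lambda_0$ be small enough for the finitely many estimates below.

Let $R$ be the symmetric matrix on the responses that vanishes except at controlled pairs $e=\{x,y\}$, where
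\[
R_{xy}=\frac{\beta_e^2}{2}+\begin{cases}\gamma^2&\text{for a literal pair,}\\ \epsilon^2&\text{for a clause pair,}\\0&\text{for a cross pair.}\end{cases}
\]
We define
\[
\St=\Sigma^0+\lambda\begin{pmatrix}0&0\\0&R\end{pmatrix},\qquad
u_k=\bar u:=\frac{\lambda}{L^2+\lambda}\ \text{ for sources},\qquad
u_x=\lambda^2\bar u\ \text{ for responses}.
\]
The pair in the theorem is obtained by multiplying every response by $1/\lambda$, which makes all bounds equal to $\bar u$. This does not change $\delta$, the partial correlations or the graphs of the explanations, and it can only increase entrywise distances. So it suffices to prove the theorem before rescaling.

\paragraph{Proof of (i)}
Boundedness and computability are clear from the construction. Put $Q=I+\theta N+\lambda R$. The rows of $R$ have boundedly many non-zero entries, so the eigenvalues of $Q$ are at least $1-2|\theta|-O(\lambda)>0$. Hence $\St$ is positive definite, and
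\[
\St^{-1}=\begin{pmatrix}I&0\\0&0\end{pmatrix}+\begin{pmatrix}-LB&I\end{pmatrix}^TQ^{-1}\begin{pmatrix}-LB&I\end{pmatrix}.
\]
Since $\delta=\|\diag(u)^{1/2}\,\St^{-1}\diag(u)^{1/2}\|$ and $\bar u\le\lambda/L^2$, we obtain
\[
\delta\le\frac{\lambda}{L^2}+\frac{\lambda\|B\|^2+\lambda^3}{1-2|\theta|-O(\lambda)}.
\]
The entries $\pm\gamma$ of $B^0$ form a matrix whose non-zero columns are orthogonal and have length $\sqrt{1+h}$. The rest of $B$ has entries of absolute value at most $2\beta$, with at most $64$ in each row and column. So $\|B\|\le\sqrt{1+h}+128\beta$. By \eqref{eq:const} and the choice of $\theta$, we get $\delta\le(1+\eta)\lambda<1$ for small $\lambda$. \hfill$\square$

\subsection{Adjusted partial correlations}

Given error variances $0\le m_i\le u_i$, define $s_k$ for each source $k$ by
\[
\frac{1}{1-m_k}=1+\frac{\lambda s_k}{L^2}.
\]
As $m_k$ ranges over $[0,\bar u]$, the number $s_k$ ranges over $[0,1]$. We write $s_e$ for the value at the tuning source of $e$. For distinct responses put
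\[
q_{xy}(s)=R_{xy}-\sum_kB_{xk}B_{yk}s_k .
\]
If $x$ and $y$ lie in different blocks and do not form a cross pair, then $q_{xy}=0$. Let $q^0$ be the same expression with $B^0$ in place of $B$. By \eqref{eq:omega}, $|q_{xy}-q^0_{xy}|\le\omega$. For a controlled pair $e$, the definition of $B^0$ gives
\begin{equation}\label{eq:q}
q^0_e(s)=\beta_e^2\left(\tfrac12-s_e\right)+
\begin{cases}
\gamma^2(1-s_{\ell^+}+s_{\ell^-})&\text{for the pair of a literal }\ell,\\
\epsilon^2\big(1-\sum_{\ell\in K}s_{\ell^+}\big)&\text{for the pair of a clause }K,\\
-g_e(s)&\text{for a cross pair.}
\end{cases}
\end{equation}
Here $g_e$ depends only on the main sources, and $0\le g_e\le\max(\gamma\epsilon,3\epsilon^2)\le\beta^2/10$. In particular, $|q_e|\le1/2$ for all clause pairs and cross pairs.

\begin{lemma}\label{lem:expand}
Let $0\le m_i\le u_i$ for all $i$, and let $\Sigma$ be a covariance matrix that differs from $\St-\diag(m)$ by at most $\lambda^2$ in every entry. For small $\lambda$, the partial correlations of $\Sigma$ satisfy:
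\begin{enumerate}[label=(\alph*)]
\item $|\rho_{ij|C}|\ge c_0\ge\lambda$ for every strong triple;
\item $\rho_{xy|C}=\lambda q_{xy}(s)+O(\lambda^2)$ for every weak triple;
\item $|\rho_{xy|\pa(b)}|<\lambda$ if $x\in b$ and $y$ is a response in another block;
\item $|\rho_{kj}|<\lambda$ if $k$ is a source and $j\neq k$ is not a child of $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The entries of $\Sigma-\Sigma^0$ are $O(\lambda)$. By Lemma \ref{lem:generic}, each principal submatrix of size at most $d+2$ is therefore close to one of finitely many positive definite matrices. Near these matrices, inverses, conditional covariances and partial correlations are bounded and Lipschitz. This proves (a). It also shows that replacing $\Sigma$ by $\St-\diag(m)$ changes each quantity below by $O(\lambda^2)$. Part (d) follows because $\St_{kj}=0$.

We compute with $\St-\diag(m)$. The sources are uncorrelated and have variances $1-m_k$. For $x\in b$, row $x$ of $B$ vanishes outside $\pa(b)$. So for every other response $y$,
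\begin{equation}\label{eq:cov}
\cov(x,y\given\pa(b))=\St_{xy}-\sum_k\frac{L^2B_{xk}B_{yk}}{1-m_k}=\theta N_{xy}+\lambda q_{xy}(s).
\end{equation}
In the same way, for every response $y$,
\[
\var(y\given\pa(b))=1+L^2\sum_{k\notin\pa(b)}B_{yk}^2+O(\lambda).
\]
This is $1+O(\lambda)$ for $y\in b$, and at least $1-O(\lambda)$ in general. For $y\notin b$ we get $|\rho_{xy|\pa(b)}|\le\lambda/2+O(\lambda^2)$, which proves (c).

For (b), put $D=C\setminus\pa(b)$, which is disjoint from $b$. Given $\pa(b)$, the covariance of $x$ or $y$ with a source in $D$ is zero, and with a response in $D$ it is $O(\lambda)$ by \eqref{eq:cov}. Conditioning further on $D$ therefore changes the covariance matrix of $(x,y)$ by $O(\lambda^2)$. Since $N_{xy}=0$, the claim follows from \eqref{eq:cov}.
\end{proof}

\subsection{Every solution gives an explanation}

We prove (ii). Let $a$ be a solution. Put $m_x=0$ for all responses. Put $(s_{\ell^+},s_{\ell^-})=(1,0)$ for true literals and $(0,1)$ for false literals. For the pair $e$ of a false literal put $s_e=1/2$. By \eqref{eq:q}, such a pair then has
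\begin{equation}\label{eq:false}
q_e\ge2\gamma^2-\omega\ge1+h/2,
\end{equation}
whatever values in $[0,1]$ the other tuning sources take.

Let $\mathcal E$ be the set of all other controlled pairs. We choose $(s_e)_{e\in\mathcal E}$ such that $q_e=0$ for all $e\in\mathcal E$. Consider the map on $[0,1]^{\mathcal E}$ with coordinates
\[
s_e+\frac{q_e(s)}{\beta_e^2}=\left(s_e+\frac{q^0_e(s)}{\beta_e^2}\right)+\frac{q_e(s)-q_e^0(s)}{\beta_e^2}.
\]
By \eqref{eq:q}, the term in parentheses is $1/2$ for a true literal. It is also $1/2$ for a clause, because $a$ is a solution. For a cross pair it lies in $[0.4,0.5]$. The last term is at most $\omega/\beta_e^2\le0.1$ in absolute value. So this continuous map sends the cube into itself and has a fixed point, which is the required choice.

Let $\Sigma=\St-\diag(m)$, which is positive definite because $\delta<1$. Under $\Sigma$ the sources are independent, and the regression of a response on all sources involves only its parents in $\mathcal H$. By \eqref{eq:cov}, the residuals of different blocks are uncorrelated. So are the two residuals of a clause pair, and those of the pair of a true literal. Within a block, these are the only pairs that are not adjacent in $\mathcal G_a$, and they have no parents in the block. Hence the Gaussian density factorizes according to $\mathcal G_a$.

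By Lemma \ref{lem:graph}, a triple that is d-connected in $\mathcal G_a$ is strong or is a weak triple of a false literal. In the first case $|\rho_{ij|C}|\ge\lambda$ by Lemma \ref{lem:expand}(a). In the second case $\rho_{ij|C}\ge(1+h/2)\lambda-O(\lambda^2)\ge\lambda$ by Lemma \ref{lem:expand}(b) and \eqref{eq:false}. So $(\mathcal G_a,m)$ is an explanation.

For a true literal $\ell$, the path $x_\ell\to x_{\bar\ell}\leftarrow y_\ell$ is an unshielded collider. By (F3), the arrow $x_\ell\to x_{\bar\ell}$ occurs in every equivalent DAG. Every triple $(x_v,x_{\bar v},C)$ is strong, which gives the bound $c_0$. \hfill$\square$

\subsection{Every explanation gives a solution}

We prove (iii). Let $(\mathcal G,m)$ be an explanation of $(\St',u)$, and put $\Sigma=\St'-\diag(m)$. Lemma \ref{lem:expand} applies to $\Sigma$. By Assumption \ref{ass:sf}, every triple is either d-separated in $\mathcal G$ with $\rho_{ij|C}=0$, or d-connected with $|\rho_{ij|C}|\ge\lambda$.

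Consider a literal $\ell$ with pair $e$ and block $b$. Call $\ell$ \emph{true} if $\pa(b)$ d-separates $x_\ell$ from $y_\ell$ in $\mathcal G$, and \emph{false} otherwise. By \eqref{eq:omega} and \eqref{eq:q},
\[
\big|q_e-\gamma^2(1-s_{\ell^+}+s_{\ell^-})\big|\le\epsilon^2/100\le10^{-8}.
\]
If $\ell$ is true, then $q_e=O(\lambda)$ by Lemma \ref{lem:expand}(b). As $\gamma^2>1/2$, this gives $s_{\ell^+}\ge0.9$. If $\ell$ is false, then $|q_e|\ge1-O(\lambda)$. Since $q_e\ge-10^{-8}$, it follows that $\gamma^2(2-s_{\ell^+})\ge1-10^{-8}-O(\lambda)$. Thus $\gamma^2s_{\ell^+}\le h+10^{-8}+O(\lambda)$, and $h\le1/50$ gives $s_{\ell^+}\le0.1$.

Next consider a clause $K$ with pair $e$. Since $|q_e|\le1/2$, Lemma \ref{lem:expand}(b) shows that its partial correlation given its parents in $\mathcal H$ is smaller than $\lambda$ in absolute value. So it is zero, and $q_e=O(\lambda)$. By \eqref{eq:omega} and \eqref{eq:q},
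\[
\Big|1-\sum_{\ell\in K}s_{\ell^+}\Big|\le\frac1{100}+O(\lambda)\le0.1 .
\]
With no true literal the sum would be at most $0.3$, and with two or more it would be at least $1.8$. So each clause has exactly one true literal, and we have found a solution $a$.

It remains to compare $\mathcal G$ with $\mathcal G_a$. A triple that is d-connected in $\mathcal G_a$ is strong or is a weak triple of a false literal. In the first case $\rho_{ij|C}\neq0$ by Lemma \ref{lem:expand}(a). In the second case, Lemma \ref{lem:expand}(b) gives $|\rho_{ij|C}|\ge|\rho_{ij|\pa(b)}|-O(\lambda^2)\ge\lambda-O(\lambda^2)>0$. Hence
\begin{equation}\label{eq:transfer}
\text{every d-separation of order at most $d$ in $\mathcal G$ also holds in $\mathcal G_a$.}
\end{equation}
Two vertices that are not adjacent in $\mathcal G$ are d-separated by the parents of one of them, a set of size at most $d$. By \eqref{eq:transfer}, they are not adjacent in $\mathcal G_a$. Conversely, two vertices that are not adjacent in $\mathcal G_a$ form a clause pair, form the pair of a true literal, or are covered by Lemma \ref{lem:expand}(c) or (d). In each case they are d-separated in $\mathcal G$ by some set. So the two graphs have the same adjacencies.

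By \eqref{eq:transfer}, each non-adjacent pair also has a separating set that is common to both graphs. The middle vertex of an unshielded path on three vertices is a collider exactly when it lies outside such a set. So the unshielded colliders agree, and $\mathcal G$ is Markov equivalent to $\mathcal G_a$ by (F3). \hfill$\square$

\end{document}
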